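\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The efficiency limit of random integration in heteroscedastic linear hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ Random integration tests a linear hypothesis on several mean vectors by aggregating one-dimensional projections of the data. We determine how far the method can be improved when the covariance matrices differ. The samples are normal, the $k$ groups and $q$ contrasts are fixed, the dimension and sample sizes grow, and power is averaged over local alternatives that are isotropic in the Mahalanobis metric. Relative to the Wald test, the best weight function has worst-case efficiency exactly $1/\sqrt q$. If every convex monotone combination of projections is allowed, tuned with the residuals and the true covariance matrices, the exact value is $\sqrt{\nu_1/q}$, where $\nu_1$ is the fractional packing number of the supports of the contrasts. For one-way MANOVA this is $\sqrt{k/(2k-2)}$. We find the corresponding constant for projections of every fixed dimension, and a test that attains it when the covariance matrices can be estimated consistently in relative operator norm. Unless the hypothesis splits into contrasts on disjoint sets of groups, there are also covariance matrices with bounded eigenvalues, and a random dense shift of one group, for which all such combinations of one-dimensional projections have power close to their level while the Wald test has power close to one.

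\section{Introduction}\label{sec1}

When each observation has thousands of coordinates, a common way to compare populations is to project the data on a direction, carry out a univariate analysis, and combine the results over many directions. Sums of squares, coordinatewise maxima and random integration are all of this kind. A linear hypothesis on mean vectors holds if and only if it holds in every projection, so one may hope that nothing is lost once the directions are well chosen. We show that this fails under heteroscedasticity, already for three groups, and we compute the loss.

Consider $k$ independent samples $y_{i1},\ldots,y_{in_i}$ in $\R^p$ with means $\mu_i$ and covariance matrices $\Sigma_i$. Put $n=\sum_i n_i$ and $M=(\mu_1,\ldots,\mu_k)^T$. The general linear hypothesis testing (GLHT) problem is
\begin{equation}\label{H}
H_0:\tilde GM=0\qquad\text{vs.}\qquad H_1:\tilde GM\neq0,
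\end{equation}
for a given $q\times k$ matrix $\tilde G$ of rank $q$. We call the vectors in the row space $\cC$ of $\tilde G$ \emph{contrasts}. One-way MANOVA is the case where $\cC$ consists of all vectors with zero sum.

For two samples, \citet{BS} and \citet{CQ} introduced tests based on the $L^2$-norm. \citet{ZGZ} and \citet{ZZG} carried them over to (\ref{H}). \citet{LJW} studied the relative efficiency of a two-sample test built on a random projection. \citet{Jiang} proposed integrating the squared projected difference against a weight function, and \citet{Li} used this idea for one linear combination of means. \citet{Cao} applied random integration to (\ref{H}) with a chi-square calibration, and \citet{CQP} gave a U-statistic version. These papers compute the power for specified weights. \citet{Cao} close by asking about other weight functions, including ones with dependent components. Recently, \citet{Wang} obtained finite-sample power benchmarks for the choice of weight in two-sample models with a common shape or diagonal covariance. We know of no earlier bound that covers all weights in the heteroscedastic problem with $q\ge2$.

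This paper gives such bounds for normal samples, with exact constants. The benchmark is the Wald test, whose heteroscedastic form is due to \citet{James}. Following \citet{Wald}, we average power over alternatives that are isotropic in the Mahalanobis metric. The covariance matrices are chosen first, and the test may then be adapted to them. The worst-case efficiency of the best weight function in the statistic of \citet{Cao} is $1/\sqrt q$. Our main result concerns the much larger class of convex monotone combinations of $m$-dimensional projections, where the rule of combination may depend on the data through the residuals. Its worst-case efficiency is $\sqrt{\nu_m/q}$, where $\nu_m$ is the value of a linear program that depends only on which sets of groups carry contrasts. If $\nu_m<q$, the loss against particular dense alternatives is unbounded. For quadratic statistics and covariance eigenvalues in $[1,\kappa]$, we also find the best guarantee on the least signal-to-noise ratio that is valid for all designs. It is the Kantorovich ratio $4\kappa/(1+\kappa)^2$.

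The least favourable covariance matrices leave a subspace of low noise that contains no matrix of small rank. Such subspaces are well known in quantum information theory, through the unextendible product bases of \citet{Bennett} and the dimension counts of \citet{CMW}, and we borrow the idea from there. Our three-group example uses the configuration of \citet{PW} and a feature of real product vectors found in \citet{CFR}. The inequality behind the optimal test is of the same type as the variance drop lemma of \citet{MB}. Packings of contrasts also occur in \citet{Halk}, for exact inference in fixed-effect regression. What is new here is the power bound for all projection tests in our class, and the fact that it meets the packing bound for every design.

Section~\ref{sec2} defines the tests and states the results. Section~\ref{sec3} evaluates the constants for standard designs, and Section~\ref{sec4} discusses their scope. All theorems are proved in the Appendix.

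\section{Test procedure and main results}\label{sec2}
\subsection{Test procedure}\label{sec2.1}

Let $D=\diag(1/n_1,\ldots,1/n_k)$ and $G=(\tilde GD\tilde G^T)^{-1/2}\tilde G$. The columns $b_1,\ldots,b_k$ of $GD^{1/2}$ satisfy $\sum_ib_ib_i^T=I_q$. We identify $q\times p$ matrices with vectors in $\R^{qp}$ by $u\delta^T\leftrightarrow u\otimes\delta$, and write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm. The matrix $Y=G(\bar y_1,\ldots,\bar y_k)^T$ has mean $\theta=GM$ and covariance matrix
\[
\Omega=\sum_{i=1}^kb_ib_i^T\otimes\Sigma_i ,
\]
and $H_0$ says that $\theta=0$. All $\Sigma_i$ are positive definite. The Wald statistic is $\ip{Y}{\Omega^{-1}Y}$. The statistic of \citet{Cao} is
\begin{equation}\label{RI}
T_n=\int|Y\delta|^2\,w(d\delta)=\ip{Y}{(I_q\otimes W)Y},\qquad W=\int\delta\delta^Tw(d\delta).
\end{equation}

In the following classes, the tuning of a test may depend on the residuals $y_{ij}-\bar y_i$, on independent randomization, on the true $\Sigma_i$, and on the distribution of alternatives under study. Every test is assumed to be measurable.

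The class $\cT_0$ consists of the tests that reject when (\ref{RI}) exceeds a critical value, with any $W\succeq0$. It covers all weight functions with finite second moments, whether or not their components are independent.

For $1\le m\le q$, the linear functionals of the $m$-dimensional projections $Y\Delta$, $\Delta\in\R^{p\times m}$, are the $\ip zY$ with $\rank z\le m$. Let $t(Y)$ be the family of their absolute standardized values,
\[
t_z(Y)=|\ip zY|,\qquad z\in\mathcal Z_m=\{z\in\R^{q\times p}:\ \rank z\le m,\ \ip z{\Omega z}=1\}.
\]
Consider tests that accept if and only if $t(Y)\in\cA$. Here $\cA$ is a set of nonnegative functions on $\mathcal Z_m$ that is \emph{monotone}: $0\le g\le f\in\cA$ implies $g\in\cA$.
\begin{itemize}
\item The test belongs to $\cT_m$ if $\cA$ is convex.
\item Given $t_0>0$, it belongs to $\cT_m^{\rm thr}$ if membership of $f$ in $\cA$ depends only on $\max(f,t_0)$. Convexity is not required.
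\end{itemize}
Finally, let $\cQ_m$ be the closed convex cone of the symmetric matrices $Q$ for which $\ip Y{QY}=\sum_l\ip{z_l}Y^2$ with all $\rank z_l\le m$. Tests that reject for large values of such a form lie in $\cT_m$.

\begin{remark}
The class $\cT_1$ contains $\cT_0$, the U-statistic test of \citet{CQP}, and every test based on
\[
\int(Y\delta)^TH(\delta)(Y\delta)\,w(d\delta),\qquad H(\delta)\succeq0 .
\]
Thus each projection may have its own heteroscedastic ANOVA statistic. The class also contains maxima and $\ell_r$-norms of these statistics over any set of directions, and it is closed under finite unions of rejection regions. The class $\cT_m^{\rm thr}$ contains every monotone combination of the exact two-sided $p$-values that ignores those above a fixed number less than one. Hard thresholding is an example.
\end{remark}

For $S\subset\{1,\ldots,k\}$, let $\cC_S$ be the space of contrasts that vanish outside $S$, and put $q_m(S)=\min(m,\dim\cC_S)$. For $1\le m\le q$ define
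\begin{align}
\nu_m&=\max\Big\{\sum_S\omega_Sq_m(S):\ \omega_S\ge0,\ \sum_{S\ni i}\omega_S\le1\text{ for all }i\Big\}\label{pack}\\
&=\min\Big\{\sum_ix_i:\ x_i\ge0,\ \sum_{i\in S}x_i\ge q_m(S)\text{ for all }S\Big\}.\label{cover}
\end{align}
The two values agree by linear programming duality. In particular, $\nu_1$ is the fractional packing number of the supports of the nonzero contrasts. We set $\nu_0=1$.

Take an optimal $\omega$ in (\ref{pack}) and subspaces $U_S\subset\cC_S$ of dimension $q_m(S)$. Let $\ip Y{Q^SY}$ be the Wald statistic for the hypothesis that $v^TM=0$ for all $v\in U_S$, with $Q^S=0$ if $U_S=\{0\}$. The weights we propose are
\begin{equation}\label{Qm}
Q_0=I_q\otimes\Big(\sum_i|b_i|^2\Sigma_i\Big)^{-1},\qquad Q_m=\sum_S\omega_SQ^S\quad(1\le m\le q).
\end{equation}

\begin{theorem}\label{th1}~\\
(1) For $0\le m\le q$ and all positive definite $\Sigma_i$, we have $Q_m\preceq\Omega^{-1}$ and $\tr(Q_m\Omega)=\nu_mp$. For $m\ge1$, $Q_m\in\cQ_m$.\\
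(2) For $1\le m\le q$, we have $m\le\nu_m\le q$. Moreover, $\nu_m=q$ if and only if $\cC$ is a direct sum of subspaces of dimension at most $m$ with disjoint supports. In that case $Q_m=\Omega^{-1}$.
\end{theorem}

\begin{remark}
The eigenvalues of $Q_m\Omega$ lie in $[0,1]$. Hence the Welch--Satterthwaite degrees of freedom satisfy
\begin{equation}\label{df}
d_m=\frac{\tr^2(Q_m\Omega)}{\tr\{(Q_m\Omega)^2\}}\ge\nu_mp .
\end{equation}
The Wald statistic has $qp$ degrees of freedom.
\end{remark}

To use (\ref{Qm}) with unknown covariance matrices, recall that the residuals of a normal sample can be rotated into $n_i-1$ independent $N(0,\Sigma_i)$ vectors. Split these into two halves. Let $\tilde\Sigma_i$ be a positive definite estimator computed from the first half, and let $\check\Sigma_i$ be the average outer product over the second. Define $\tilde Q_m$, $\tilde\Omega$ and $\check\Omega$ by substitution. The test $\phi_m\in\cT_m$ rejects when
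\begin{equation}\label{test}
\ip Y{\tilde Q_mY}>\tr(\tilde Q_m\check\Omega)+z_\alpha\big[2\tr\{(\tilde Q_m\tilde\Omega)^2\}\big]^{1/2},
\end{equation}
where $\alpha\in(0,1)$ is fixed and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Main results}\label{sec2.2}

The matrix $\tilde G$ is fixed, and limits are taken along an arbitrary sequence with $n,p\to\infty$. We use the following conditions.
\begin{enumerate}
\item[(C1)] The $k$ samples are normal.
\item[(C2)] $n_i/n\to\tau_i>0$ for every $i$.
\item[(C3)] $\|\Sigma_i^{-1/2}\tilde\Sigma_i\Sigma_i^{-1/2}-I_p\|_{\rm op}\to0$ in probability for every $i$.
\end{enumerate}

\begin{remark}\label{rem:C}
Normal samples belong to the factor model of \citet{Cao}, so our impossibility results apply to that model. Condition C3 is used only for the test (\ref{test}). By the standard bounds on singular values of Gaussian matrices \citep{DS}, it holds for sample covariance matrices when $p=o(n)$. It also holds for blockwise sample covariance matrices when the $\Sigma_i$ are block diagonal, with known blocks of bounded size, and $\log p=o(n)$.
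\end{remark}

Put $\sigma_p=(2pq)^{-1/2}$. For $c>0$, let $\pi_c(\phi)$ be the power of $\phi$ averaged over
\begin{equation}\label{prior}
\theta\sim N(0,\,2c\sigma_p\Omega).
\end{equation}
The expected noncentrality $E\ip\theta{\Omega^{-1}\theta}$ is then $c\sqrt{2pq}$. By the Neyman--Pearson lemma, the Wald test maximizes $\pi_c$ among tests based on $Y$ and the residuals, and its power tends to $\Phi(c-z_\alpha)$. For a given distribution of the means and given sample proportions, $c$ is proportional to $n$. A test with limiting power $\Phi(ec-z_\alpha)$ therefore has efficiency $e$, in the sense of a ratio of sample sizes.

We say that a sequence of tests has \emph{level $\alpha$} if its null rejection probability is at most $\alpha+o(1)$ at the covariance matrices under consideration. Nothing is required at other covariance matrices.

\begin{theorem}\label{th2}
Assume C1 and C2, and fix $0\le m\le q$, $c>0$ and $\varepsilon>0$.\\
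(1) There are a constant $\kappa$ and block diagonal matrices $I_p\preceq\Sigma_i\preceq\kappa I_p$, with blocks of bounded size, such that every level $\alpha$ sequence of tests in $\cT_m$ satisfies
\begin{equation}\label{main}
\limsup\pi_c(\phi)\le\Phi\big(c\sqrt{\nu_m/q}-z_\alpha\big)+\varepsilon .
\end{equation}
(2) Let $m\ge1$ and fix $t_0>0$. If $\kappa$ in this construction is replaced by a sequence with $\kappa/p\to\infty$, then (\ref{main}) holds for every level $\alpha$ sequence in $\cT_m^{\rm thr}$.
\end{theorem}

\begin{remark}
In part (1), $\kappa$ does not grow with $n$ or $p$. The matrices $\Sigma_i$ therefore satisfy the trace condition (C5) of \citet{Cao} whenever $\tr(W^4)=o\{\tr^2(W^2)\}$. For $m\ge1$, each block of $\Sigma_i$ has eigenvalue $\kappa$ on a subspace and eigenvalue $1$ on its orthogonal complement. The dimensions of these subspaces come from (\ref{cover}), and almost every choice of their orientations works, with a suitable $\kappa$.
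\end{remark}

The loss in (\ref{main}) is an average over directions. Against particular alternatives it can be almost total, even if only one group deviates.

\begin{theorem}\label{th3}
Assume C1 and C2. Let $m\ge1$, $\nu_m<q$ and $\varepsilon>0$. There are constants $c$ and $\kappa$, a group $i$, and block diagonal matrices $I_p\preceq\Sigma_j\preceq\kappa I_p$ with blocks of bounded size, with the following property. Under
\begin{equation}\label{one}
\mu_i\sim N(0,\,2c\sigma_pn_i^{-1}I_p),\qquad\mu_j=0\quad(j\ne i),
\end{equation}
the Wald test has average power at least $1-\varepsilon+o(1)$, while every level $\alpha$ sequence in $\cT_m$ has average power at most $\alpha+\varepsilon+o(1)$.
\end{theorem}

\begin{remark}
Theorems \ref{th1} and \ref{th3} give a dichotomy. Either the Wald test lies in $\cT_m$ for all covariance matrices, or the whole class can be nearly powerless. For $m=1$, the first case includes the problems of \citet{Jiang} and \citet{Li}, where $q=1$. The second includes one-way MANOVA for every $k\ge3$.

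The loss for $\cT_1$ requires covariance matrices that do not commute. If $\Sigma_i=\sum_js_{ij}\delta_j\delta_j^T$ in a common orthonormal basis, then
\[
\Omega^{-1}=\sum_j\Big(\sum_is_{ij}b_ib_i^T\Big)^{-1}\otimes\delta_j\delta_j^T\in\cQ_1 .
\]
The covariance matrices commute in both simulation scenarios of \citet{Cao}.
\end{remark}

The preceding theorems take $\kappa$ large. For a prescribed $\kappa$ we have a sharp result on quadratic statistics. For nonzero $Q\succeq0$ put
\[
e(Q)=\lambda_{\min}(Q\Omega)\Big[\frac{pq}{\tr\{(Q\Omega)^2\}}\Big]^{1/2},\qquad\rho_\kappa=\frac{4\kappa}{(1+\kappa)^2}.
\]
Over all $\theta$ with $\ip\theta{\Omega^{-1}\theta}=c\sqrt{2pq}$, the smallest ratio of the mean shift of $\ip Y{QY}$ to its null standard deviation under C1 is $c\,e(Q)$. The Wald statistic has $e=1$.

\begin{theorem}\label{th4} Let $\kappa\ge1$.\\
(1) For every design and all $I_p\preceq\Sigma_i\preceq\kappa I_p$, the matrix $Q=\sum_ib_ib_i^T\otimes\{(1+\kappa)I_p-\Sigma_i\}$ lies in $\cQ_1$ and has $e(Q)\ge\rho_\kappa$.\\
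(2) Let $q$ be a multiple of $8$ and $p$ a multiple of $2^q$. For the hypothesis of no main effects in a balanced $2^q$ factorial design, there are $I_p\preceq\Sigma_i\preceq\kappa I_p$ such that
\[
e(Q)\le\rho_\kappa\{1+(\kappa-1)/\sqrt q\}\qquad\text{for all nonzero }Q\in\cQ_1 .
\]
Hence the infimum of $\sup_{Q\in\cQ_1}e(Q)$ over designs, dimensions and such covariance matrices is $\rho_\kappa$.
\end{theorem}

\subsection{Power of the proposed test}\label{sec2.3}

The next theorem shows that the bound (\ref{main}) cannot be lowered.

\begin{theorem}\label{th5}
Assume C1--C3 and let $0\le m\le q$. Let $\theta\sim N(0,V)$, where $0\preceq V\preceq C\sigma_p\Omega$ for a constant $C$. Then $\phi_m$ rejects with probability
\begin{equation}\label{power}
\Phi\Big(\frac{\tr(Q_mV)}{[2\tr\{(Q_m\Omega)^2\}]^{1/2}}-z_\alpha\Big)+o(1).
\end{equation}
In particular, its size tends to $\alpha$, and
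\[
\pi_c(\phi_m)=\Phi\big(c\sqrt{d_m/(pq)}-z_\alpha\big)+o(1)\ge\Phi\big(c\sqrt{\nu_m/q}-z_\alpha\big)+o(1).
\]
The same holds without C3 if the true $\Sigma_i$ replace both estimators in (\ref{test}).
\end{theorem}

\begin{remark}
Under C1 and C2, Theorems \ref{th2} and \ref{th5} give
\begin{equation}\label{exact}
\inf_{(\Sigma_i)}\ \sup_{\phi\in\cT_m}\ \limsup\pi_c(\phi)=\Phi\big(c\sqrt{\nu_m/q}-z_\alpha\big),\qquad0\le m\le q .
\end{equation}
The infimum is over sequences of covariance matrices, and the supremum is over level $\alpha$ sequences of tests. The benchmark is feasible in our examples. By Remark~\ref{rem:C}, if $\log p=o(n)$, then $\phi_q$ with blockwise estimators has the limiting power of the Wald test in Theorems \ref{th2} and \ref{th3}. It only needs to know the blocks, whereas the competing tests may know the $\Sigma_i$.
\end{remark}

\section{Examples}\label{sec3}

All numbers in this section come from exact formulas. Suppose that a transitive group of permutations of $\{1,\ldots,k\}$ preserves $\dim\cC_S$. Averaging a solution of (\ref{cover}) over this group gives a constant solution, so
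\begin{equation}\label{sym}
\nu_m=k\max_{S\ne\emptyset}q_m(S)/|S| .
\end{equation}

\subsection{The MANOVA problem}

Here $\dim\cC_S=|S|-1$, and $\nu_m=km/(m+1)$ for $1\le m\le k-1$. For $m=1$, an optimal packing gives weight $1/(k-1)$ to each pair of groups. The best guarantee in $\cT_1$ is thus attained by the sum of pairwise statistics
\[
\frac1{k-1}\sum_{i<j}(\bar y_i-\bar y_j)^T(\Sigma_i/n_i+\Sigma_j/n_j)^{-1}(\bar y_i-\bar y_j).
\]

For three groups of equal size, the obstruction can be written down. After an orthogonal change of basis, $b_i=\sqrt{2/3}\,u_i$, where $u_1,u_2,u_3$ are unit vectors in the plane at angles of $120$ degrees. Let $p=2L$, and let $\Sigma_i$ consist of $L$ copies of the block $I_2+(\kappa-1)u_iu_i^T$. On each $2\times2$ block, $\Omega$ acts by
\[
z\mapsto z+\tfrac23(\kappa-1)\sum_i(u_i^Tzu_i)u_iu_i^T .
\]
Its eigenvalues are $\kappa$ on multiples of the identity, $\bar\kappa=(1+\kappa)/2$ on symmetric matrices of trace zero, and $1$ on antisymmetric matrices. The direction of low noise has rank two, so no one-dimensional projection isolates it.

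Let $s_1,s_2,s_3$ be the traces of $Q\in\cQ_1$ on these three subspaces, which have dimensions $L$, $2L$ and $L$. For a $2\times2$ matrix, zero determinant means that the squared norm of the second component is the sum of the other two. Hence $s_2=s_1+s_3$. If $\lambda_{\min}(Q\Omega)=1$, then $s_1\ge L/\kappa$ and $s_3\ge L$, so
\[
\tr\{(Q\Omega)^2\}\ge\frac{\kappa^2s_1^2}L+\frac{\bar\kappa^2s_2^2}{2L}+\frac{s_3^2}L\ge2L(1+\rho_\kappa^{-2}).
\]
A multiple of the matrix in Theorem~\ref{th4}(1) gives equality. Therefore $\max_{Q\in\cQ_1}e(Q)=\{2/(1+\rho_\kappa^{-2})\}^{1/2}$. This equals $0.762$, $0.444$ and $0.055$ for $\kappa=4$, $10$ and $100$.

\subsection{The GLHT problem}

Consider the highest-order interaction in a complete layout with $f$ factors. A nonzero contrast has at least two nonzero slices along the first factor, and each slice is an interaction contrast in the other factors. By induction it involves at least $2^f$ cells. Products of pairwise differences attain this number, so (\ref{sym}) gives $\nu_1=k/2^f$.

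Next, let the groups correspond to $k$ distinct doses, and let $H_0$ say that the mean is a polynomial in the dose of degree less than $\ell$. Then $\dim\cC_S=\max(|S|-\ell,0)$, $q=k-\ell$ and $\nu_m=km/(m+\ell)$ for $1\le m\le q$. When $k=2\ell$, the efficiency of $\cT_1$ is $\sqrt{2/(q+1)}$. So even the average efficiency of $\cT_1$ has no positive lower bound over all designs. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Worst-case efficiency (\ref{exact}) of the best test in each class.}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
Hypothesis&$k$&$q$&$\nu_1$&$\cT_0$&$\cT_1$\\
\midrule
Two samples&2&1&1&1.000&1.000\\
One-way MANOVA&3&2&1.5&0.707&0.866\\
One-way MANOVA&4&3&2&0.577&0.816\\
One-way MANOVA&10&9&5&0.333&0.745\\
$5\times5$ interaction&25&16&6.25&0.250&0.625\\
$4\times4\times4$ interaction&64&27&8&0.192&0.544\\
Cubic dose response&12&8&2.4&0.354&0.548\\
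\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec4}

For normal samples and the average power (\ref{prior}), equation (\ref{exact}) gives the best guarantee available to each extension of random integration. Changing the weight function, with dependent components allowed, guarantees efficiency $1/\sqrt q$ and no more. Adapting the contrasts to the direction raises this to $\sqrt{\nu_1/q}$, and nonlinear convex monotone aggregation does not raise it further. In one-way MANOVA, a guarantee of full efficiency requires projections of dimension $k-1$. These statements are compatible with the gains that \citet{Cao} report against signals of one sign, which concern a different family of alternatives.

Some questions remain. We do not know the exact average efficiency for a given design and a given finite $\kappa$, or whether the growth of $\kappa$ in Theorem~\ref{th2}(2) is necessary. Our classes allow the tuning to depend on the data only through the residuals, so permutation critical values and directions learned from split-sample means are not covered. Finally, the test (\ref{test}) needs C3. We make no claim that the constants are attainable for unknown, unstructured covariance matrices when $p$ is comparable to $n$ or larger.

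\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two standard comparisons. Let $X$ and $X'$ be centred normal vectors with ${\rm Cov}(X)\preceq{\rm Cov}(X')$. Then $E\|X\|\le E\|X'\|$ for every seminorm, by Jensen's inequality. Also $\Pr(X'\in K)\le\Pr(X\in K)$ for every symmetric convex set $K$ \citep{And}.

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}}

(1) Since $b_ib_i^T\preceq|b_i|^2I_q$, we have $\Omega\preceq Q_0^{-1}$. Direct calculation gives $\tr(Q_0\Omega)=p$.

Let $m\ge1$ and $q_m(S)>0$. Choose a $q_m(S)\times q$ matrix $E_S$ such that the rows of $E_SG$ are a basis of $U_S$. With $J_S=E_S\otimes I_p$,
\[
Q^S=J_S^T(J_S\Omega J_S^T)^{-1}J_S .
\]
The range of $Q^S$ consists of matrices $E_S^TX$, which have rank at most $m$. Hence $Q^S\in\cQ_m$.

Put $\Gamma=(b_1\otimes\Sigma_1^{1/2},\ldots,b_k\otimes\Sigma_k^{1/2})$, so that $\Gamma\Gamma^T=\Omega$. Then $\Gamma^TQ^S\Gamma$ is the orthogonal projection on the row space of $J_S\Gamma$, which has dimension $pq_m(S)$. For $i\notin S$ we have $E_Sb_i=0$, so the $i$th block of $J_S\Gamma$ vanishes. Thus $\Gamma^TQ^S\Gamma$ is at most the coordinate projection on the blocks in $S$. The constraints in (\ref{pack}) now give $\Gamma^TQ_m\Gamma\preceq I_{kp}$, and the trace of this matrix is $\nu_mp$. Its nonzero eigenvalues are those of $Q_m\Omega$, which proves (1).

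(2) Weight one on the full set shows that $\nu_m\ge m$. Let $P_S$ be the orthogonal projection of $\R^k$ on $U_S$, and let $v_S$ be $v$ with the entries outside $S$ set to zero. For $v\in\cC$,
\[
\sum_S\omega_S|P_Sv|^2\le\sum_S\omega_S|v_S|^2\le|v|^2 .
\]
Summing over an orthonormal basis of $\cC$ gives $\nu_m\le q$.

Suppose that $\nu_m=q$, and let $S_1,S_2,\ldots$ be the sets with positive weight. Both inequalities are then equalities. So these sets cover the support of $\cC$, and $v_{S_j}=P_{S_j}v$ for all $v\in\cC$. Restriction to $S_j$ therefore maps $\cC$ into itself, with an image of dimension at most $m$. The same is then true of restriction to $S_j\setminus\bigcup_{l<j}S_l$. These sets are disjoint and give the required decomposition. Conversely, given such a decomposition, weight one on each support shows that $\nu_m\ge q$. Finally, if $\nu_m=q$, the $pq$ eigenvalues of $Q_m\Omega$ lie in $[0,1]$ and sum to $pq$, so $Q_m=\Omega^{-1}$.\hfill$\square$

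\medskip
\noindent\textbf{Proof of Theorem \ref{th2}}

The proof rests on three lemmas. The first constructs a subspace of low noise. The second shows that this subspace has little effect on any test in $\cT_m$, uniformly in $p$. The third turns this into a bound on power.

\begin{lemma}\label{L1}
Let $m\ge1$ and $\epsilon>0$. There are an integer $p_0$ and orthogonal projections $\Pi_1,\ldots,\Pi_k$ on $\R^{p_0}$, not depending on the sample sizes, such that $\sum_i\rank\Pi_i\le(\nu_m+\epsilon)p_0$ and the kernel of
\[
\Lambda=\sum_ib_ib_i^T\otimes\Pi_i
\]
contains no nonzero matrix of rank at most $m$.
\end{lemma}

\noindent\textit{Proof.} Let $x$ solve (\ref{cover}), and put $r_i=\lceil x_i(p_0+q)\rceil$. For large $p_0$,
\[
\sum_ir_i\le\nu_m(p_0+q)+k\le(\nu_m+\epsilon)p_0 .
\]
Let $\Pi_i$ project on the span of vectors $v_{i1},\ldots,v_{ir_i}\in\R^{p_0}$. The list $v$ of all these vectors ranges over a space of dimension $\ell=p_0\sum_ir_i$.

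We have $\ip z{\Lambda z}=\sum_i|\Pi_iz^Tb_i|^2$. The map $z\mapsto X=G^Tz$ preserves rank and is a bijection onto the $k\times p_0$ matrices with columns in $\cC$. The $i$th row of $X$ is $X_i=\sqrt{n_i}\,b_i^Tz$. Thus $z\in\ker\Lambda$ if and only if
\begin{equation}\label{inc}
X_iv_{il}=0\qquad\text{for all }i,l .
\end{equation}

Fix $1\le s\le m$ and a set $S$. Let $\mathcal X$ be the set of matrices $X$ of rank $s$, with columns in $\cC$, whose nonzero rows are exactly those in $S$. It is semialgebraic, of dimension at most $s(p_0+q-s)$. If it is nonempty, then $q_m(S)\ge s$, and so $\sum_{i\in S}r_i\ge s(p_0+q)$. For each $X\in\mathcal X$, the lists $v$ satisfying (\ref{inc}) form a subspace of codimension $\sum_{i\in S}r_i$.

The dimension of a semialgebraic set is at most that of a projection of it plus the largest dimension of a fibre, and projection does not increase dimension \citep[Chapter 4]{vdD}. The pairs $(X,v)$ satisfying (\ref{inc}) therefore form a set of dimension at most $\ell-s^2$, and the lists $v$ that occur in such pairs have Lebesgue measure zero. There are finitely many pairs $(s,S)$, so almost every $v$ has the required property.\hfill$\square$

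\medskip
The $b_i$ are continuous functions of the proportions $n_i/n$, and by (\ref{inc}) the rank of $\Lambda$ does not depend on these proportions. Lemma~\ref{L1} applies at the limiting proportions too. By C2 and compactness, there is $\gamma\in(0,1]$ such that, for all large $n$,
\begin{equation}\label{gam}
\ip z{\Lambda z}\ge\gamma|z|^2\qquad\text{if }\rank z\le m\text{ or }z\perp\ker\Lambda .
\end{equation}
Write $p=Lp_0+p'$ with $0\le p'<p_0$, and define
\begin{equation}\label{hard}
\Sigma_i=\diag(C_i,\ldots,C_i,\kappa I_{p'}),\qquad C_i=I_{p_0}+(\kappa-1)\Pi_i ,
\end{equation}
with $L$ copies of $C_i$. Split a $q\times p$ matrix accordingly as $z=(z^{(1)},\ldots,z^{(L)},z')$, and put $\bar\Lambda z=(\Lambda z^{(1)},\ldots,\Lambda z^{(L)},z')$. Since $0\preceq\Lambda\preceq I$,
\begin{equation}\label{Om}
\Omega=I+(\kappa-1)\bar\Lambda\succeq\kappa\bar\Lambda .
\end{equation}
Let $\cN=\ker\bar\Lambda$ and $\cR=\cN^\perp$. Both are invariant under $\Omega$, and $\Omega$ is the identity on $\cN$. Moreover,
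\begin{equation}\label{r}
L\le r:=\dim\cR\le(\nu_m+\epsilon)p+qp_0 .
\end{equation}
Let $Z\sim N(0,\Omega)$ be independent of the tuning of the test. Its components $Z_1\in\cR$ and $Z_0\in\cN$ are independent.

Given the tuning, let $K=\{y:t(y)\in\cA\}$ be the acceptance region. For a test in $\cT_m$, it is symmetric and convex. If it has positive measure, its gauge $\|y\|_K=\inf\{s>0:y/s\in K\}$ is a finite seminorm, and
\[
\{\|y\|_K<1\}\subset K\subset\{\|y\|_K\le1\}.
\]
Expectations of this gauge are always taken with $K$ fixed.

\begin{lemma}\label{L2}
Let $m\ge1$ and let the $\Sigma_i$ be given by (\ref{hard}). Let $K$ be an acceptance region of positive measure of a test in $\cT_m$. Then, with $\eta=(qp_0)^2(\gamma\kappa)^{-1/2}$,
\begin{equation}\label{dom}
E\|Z_0\|_K\le\eta\,E\|Z\|_K .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} We first show that, for finite sums,
\begin{equation}\label{lat}
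t(y)\le\sum_jt(y_j)\quad\Longrightarrow\quad\|y\|_K\le\sum_j\|y_j\|_K .
\end{equation}
Take $s_j>\|y_j\|_K$ and $s=\sum_js_j$. Then $t(y/s)\le\sum_j(s_j/s)\,t(y_j/s_j)$. The right side lies in $\cA$ by convexity, so $y/s\in K$ by monotonicity. This gives (\ref{lat}).

For $\psi\in\R^{q\times p_0}$ and $g\in\R^L$, put $\psi[g]=(g_1\psi,\ldots,g_L\psi,0)$. For $z\in\mathcal Z_m$, put $z(g)=\sum_lg_lz^{(l)}$, so that $\ip z{\psi[g]}=\ip{z(g)}\psi$. The columns of $z(g)$ lie in the column space of $z$, and hence $\rank z(g)\le m$. Let $\psi_j=\Lambda^{1/2}e_j$, where $e_1,\ldots,e_{qp_0}$ is an orthonormal basis. If $|\psi|=1$, then (\ref{gam}) gives
\[
|\ip z{\psi[g]}|\le|z(g)|\le\gamma^{-1/2}|\Lambda^{1/2}z(g)|\le\gamma^{-1/2}\sum_j|\ip z{\psi_j[g]}| .
\]
This holds for every $z\in\mathcal Z_m$. By (\ref{lat}), $\|\psi[g]\|_K\le\gamma^{-1/2}\sum_j\|\psi_j[g]\|_K$.

Now let $g\sim N(0,I_L)$. Since $\Lambda^{1/2}e_je_j^T\Lambda^{1/2}\preceq\Lambda$, the covariance matrix of $\psi_j[g]$ is at most $\bar\Lambda$, and so at most $\Omega/\kappa$ by (\ref{Om}). Therefore
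\[
E\|\psi[g]\|_K\le qp_0(\gamma\kappa)^{-1/2}E\|Z\|_K .
\]
Finally, $Z_0$ has the law of $\sum_\psi\psi[g_\psi]$, where $\psi$ runs through an orthonormal basis of $\ker\Lambda$ and the $g_\psi$ are independent copies of $g$. There are at most $qp_0$ terms, so (\ref{dom}) follows.\hfill$\square$

\medskip
For $a,b\ge0$ define
\[
Y_{a,b}=(1+a\sigma_p)Z_1+(1+b\sigma_p)Z_0,\qquad\beta(a,b)=\Pr(Y_{a,b}\notin K),
\]
where the probability includes the randomness of $K$.

\begin{lemma}\label{L3}
Let $\cR$ and $\cN$ be any orthogonal complements that are invariant under $\Omega$, with $r=\dim\cR\to\infty$. Consider a level $\alpha$ sequence of tests whose acceptance regions are symmetric and convex, and satisfy (\ref{dom}) with a constant $\eta$ whenever they have positive measure. For fixed $a,b\ge0$ and $\epsilon>0$, and with $h=1+2b/\epsilon$,
\[
\beta(a,b)\le\Phi\big\{(a+\epsilon)\sqrt{r/(pq)}-z_\alpha\big\}+(2h\eta)^{2/5}+o(1).
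\]
\end{lemma}

\noindent\textit{Proof.} The likelihood ratio of $Y_{a+\epsilon,0}$ with respect to $Z$ is increasing in the squared Mahalanobis norm of the component in $\cR$. This statistic is $\chi_r^2$ under the null hypothesis and $\{1+(a+\epsilon)\sigma_p\}^2\chi_r^2$ under the alternative. The Neyman--Pearson lemma for randomized tests and the central limit theorem give
\begin{equation}\label{NP}
\beta(a+\epsilon,0)\le\Phi\big\{(a+\epsilon)\sqrt{r/(pq)}-z_\alpha\big\}+o(1).
\end{equation}

Next, comparing the coefficients of $Z_1$ and $Z_0$ shows that
\begin{equation}\label{comb}
Y_{a,b}=\lambda Y_{a+\epsilon,0}+(1-\lambda)h_pZ_0 ,
\end{equation}
where
\[
\lambda=\frac{1+a\sigma_p}{1+(a+\epsilon)\sigma_p}\in(0,1),\qquad h_p=1+\frac b\epsilon\{1+(a+\epsilon)\sigma_p\}.
\]
For large $p$ we have $h_p\le h$. By convexity of $K$,
\begin{equation}\label{err}
\beta(a,b)\le\beta(a+\epsilon,0)+\Pr(Y_{a+\epsilon,0}\in K,\ h_pZ_0\notin K).
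\end{equation}

We bound the last probability with $K$ fixed. Let $u=\Pr(Z\in K)$. By Anderson's inequality the probability is at most $u$, so we may assume that $u>0$. Let $\ell$ be the Lipschitz constant of the seminorm $f(g)=\|\Omega^{1/2}g\|_K$. There is a unit vector $v$ with $f(g)\ge\ell|v^Tg|$ for all $g$. For standard normal $g$, this gives $u\le\Pr(\ell|v^Tg|\le1)$, and hence $\ell\le1/u$. By the Gaussian Poincar\'e inequality, ${\rm Var}f(g)\le u^{-2}$. If $Ef(g)>1$, Chebyshev's inequality gives
\[
u\le\Pr\{f(g)\le1\}\le u^{-2}\{Ef(g)-1\}^{-2}.
\]
In all cases $E\|Z\|_K\le2u^{-3/2}$. By (\ref{dom}) and Markov's inequality, $\Pr(h_pZ_0\notin K)\le2h\eta u^{-3/2}$. The last term of (\ref{err}) is therefore at most
\[
\min(u,\,2h\eta u^{-3/2})\le(2h\eta)^{2/5}
\]
for every $K$. Averaging over $K$ and using (\ref{NP}) proves the lemma.\hfill$\square$

\medskip
We now prove the theorem. Under (\ref{prior}), $Y$ has the law of $(1+2c\sigma_p)^{1/2}Z$, and $(1+2c\sigma_p)^{1/2}\le1+c\sigma_p$. Monotonicity makes $K$ closed under multiplication by numbers in $[0,1]$. Hence $\pi_c(\phi)\le\beta(c,c)$ for all our classes.

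Let $m\ge1$ and use (\ref{hard}). Lemmas \ref{L2} and \ref{L3} and (\ref{r}) give
\[
\limsup\pi_c(\phi)\le\Phi\big\{(c+\epsilon)\sqrt{(\nu_m+\epsilon)/q}-z_\alpha\big\}+\{2(1+2c/\epsilon)\eta\}^{2/5}.
\]
Choose $\epsilon$ small, which fixes $p_0$ and $\gamma$, and then choose $\kappa$ large. This gives (\ref{main}).

For $m=0$, choose $i$ such that the $i$th column of $\tilde G$ is nonzero. By C2, $|b_i|$ is bounded away from zero. Let $\Sigma_i=\kappa I_p$ and $\Sigma_j=I_p$ for $j\ne i$. Take $\cR=b_i\otimes\R^p$, so that $r=p$, and $\cN=\cR^\perp$. Extend $u_1=b_i/|b_i|$ to an orthonormal basis $u_1,\ldots,u_q$. Then $Z_0$ has the law of $\sum_{j\ge2}u_j\otimes g_j$, with independent standard normal $g_j$. For a test in $\cT_0$ we have $\|u_j\otimes g\|_K=\|u_1\otimes g\|_K$. Also ${\rm Cov}(u_1\otimes g_j)\preceq\Omega/(\kappa|b_i|^2)$. Thus (\ref{dom}) holds with $\eta$ a constant multiple of $\kappa^{-1/2}$, and Lemma~\ref{L3} gives (\ref{main}) with $\nu_0=1$.

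For part (2), use (\ref{hard}) again. Each block of a matrix $z\in\mathcal Z_m$ has rank at most $m$, so (\ref{gam}) and (\ref{Om}) give $1=\ip z{\Omega z}\ge\gamma\kappa|z|^2$. Since $E|Z_0|^2\le pq$,
\[
\Pr\Big\{\sup_zt_z(h_pZ_0)>t_0\Big\}\le\frac{h^2pq}{\gamma\kappa t_0^2}\to0 .
\]
Outside this event, (\ref{comb}) shows that $t(Y_{c,c})\le\max\{t(Y_{c+\epsilon,0}),t_0\}$. If $Y_{c+\epsilon,0}\in K$, the right side belongs to $\cA$, and so $Y_{c,c}\in K$. Hence $\beta(c,c)\le\beta(c+\epsilon,0)+o(1)$. Inequality (\ref{NP}) does not use convexity. Together with (\ref{r}), it gives (\ref{main}) for small $\epsilon$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}}

Apply Lemma~\ref{L1} with $(q-\nu_m)/2$ in place of $\epsilon$, and use (\ref{hard}). Then $\dim\cN/(pq)$ tends to some $\zeta>0$. Let $P_0$ and $P_1$ be the orthogonal projections on $\cN$ and $\cR$. The $k$ numbers $\tr\{P_0(b_ib_i^T\otimes I_p)\}/\dim\cN$ sum to one. They converge, because they can be computed from one block and $\Lambda$ has constant rank. Choose $i$ for which the limit is at least $1/k$. None of $p_0$, $\gamma$, $\zeta$ and $i$ depends on $\kappa$.

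Under (\ref{one}), $\theta\sim N(0,V)$ with $V=2c\sigma_p\,b_ib_i^T\otimes I_p\preceq2c\sigma_pI$. The Wald statistic has the law of $\sum_{j=1}^{pq}(1+s_j)g_j^2$, where the $g_j$ are independent standard normal and the $s_j$ are the eigenvalues of $\Omega^{-1}V$. We have $0\le s_j\le2c\sigma_p$ and $\sum_js_j\ge\tr(P_0V)$. By Lyapunov's theorem, the Wald test has power at least $\Phi(c\zeta/k-z_\alpha)+o(1)$. Fix $c$ so that this limit exceeds $1-\varepsilon$.

By (\ref{gam}) and (\ref{Om}), $I\preceq(\gamma\kappa)^{-1}\Omega P_1+\Omega P_0$. Hence $\Omega+V\preceq{\rm Cov}(Y_{a,c})$ for $a=c/(\gamma\kappa)$. By Anderson's inequality, a test in $\cT_m$ has average power at most $\beta(a,c)$. By Lemmas \ref{L2} and \ref{L3}, for every $\epsilon>0$ this is at most
\[
\Phi\{c/(\gamma\kappa)+\epsilon-z_\alpha\}+\{2(1+2c/\epsilon)\eta\}^{2/5}+o(1).
\]
It remains to choose $\epsilon$ small and then $\kappa$ large.\hfill$\square$

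\medskip
\noindent\textbf{Proof of Theorem \ref{th4}}

(1) Each matrix $(1+\kappa)I_p-\Sigma_i$ is positive definite, so $Q\in\cQ_1$. Also $Q=(1+\kappa)I-\Omega$ and $I\preceq\Omega\preceq\kappa I$. The eigenvalues of $Q\Omega$ are of the form $x(1+\kappa-x)$ with $1\le x\le\kappa$. They lie between $\kappa$ and $(1+\kappa)^2/4$, so $e(Q)\ge\rho_\kappa$.

(2) The groups are indexed by $\xi\in\{-1,1\}^q$, and $b_\xi=2^{-q/2}\xi$. We write $E_\xi$ for the average over groups. Take the Jordan--Wigner matrices
\[
A_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{p/2^j},\qquad1\le j\le q .
\]
They are symmetric and orthogonal, and they anticommute. Thus $A(u)=q^{-1/2}\sum_ju_jA_j$ satisfies $A(u)^2=q^{-1}|u|^2I_p$.

Let $J=A_1\cdots A_{q/2}$. Since $q/2$ is a multiple of $4$, $J$ is symmetric and orthogonal. It anticommutes with $A_j$ for $j\le q/2$ and commutes with the others. Hence $\tr J=0$ and $\sum_jA_jJA_j=0$. With $\bar\kappa=(1+\kappa)/2$, define
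\[
\Sigma_\xi=\bar\kappa I_p+\tfrac12(\kappa-1)A(\xi)JA(\xi).
\]
Its eigenvalues are $1$ and $\kappa$. We have $\Omega=\bar\kappa I+\frac12(\kappa-1)\Psi$, where $\Psi=E_\xi\{\xi\xi^T\otimes A(\xi)JA(\xi)\}$.

The diagonal $p\times p$ blocks of $\Psi$ equal $q^{-1}\sum_jA_jJA_j=0$. For $j\ne l$, the $(j,l)$ block is $(A_jJA_l+A_lJA_j)/q$. So the Frobenius norm satisfies $\|\Psi\|_F\le2\sqrt p$. From $\bar\kappa\Omega^{-1}=I-\frac12(\kappa-1)\Omega^{-1}\Psi$ and $\Omega\succeq I$, we get
\begin{equation}\label{F1}
\|\Omega^{-1}\|_F\le\bar\kappa^{-1}\sqrt{pq}\,\{1+(\kappa-1)/\sqrt q\}.
\end{equation}

Define the isometry $F:\R^p\to\R^{qp}$ by $Fx=q^{-1/2}\sum_je_j\otimes A_jx$. Since $A(\xi)^2=I_p$,
\[
\Psi Fx=E_\xi\{\xi\otimes A(\xi)JA(\xi)^2x\}=FJx .
\]
Hence $\tr(F^T\Omega^{-1}F)=p(1+1/\kappa)/2=p\bar\kappa/\kappa$. Moreover,
\[
|F^T(u\otimes\delta)|^2=|A(u)\delta|^2=|u|^2|\delta|^2/q ,
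\]
so $\tr Q=q\tr(F^TQF)$ for every $Q\in\cQ_1$.

If $e(Q)>0$, scale $Q$ so that $\lambda_{\min}(Q\Omega)=1$. Then $Q\succeq\Omega^{-1}$, and the Cauchy--Schwarz inequality gives
\[
pq\,\bar\kappa/\kappa\le\tr Q\le\big[\tr\{(Q\Omega)^2\}\big]^{1/2}\|\Omega^{-1}\|_F .
\]
With (\ref{F1}) and $\rho_\kappa=\kappa/\bar\kappa^2$, this is the stated bound. The last assertion follows by letting $q\to\infty$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th5}}

Write $Q=Q_m$, $\tilde Q=\tilde Q_m$ and $v^2=2\tr\{(Q\Omega)^2\}$. By Theorem~\ref{th1} and the Cauchy--Schwarz inequality, $v^2\ge2\nu_m^2p/q\to\infty$. Also $\tr(QV)\le C\sigma_p\nu_mp=O(v)$.

By C3, there are numbers $\epsilon_n\to0$ such that, with probability tending to one,
\[
(1-\epsilon_n)\Sigma_i\preceq\tilde\Sigma_i\preceq(1+\epsilon_n)\Sigma_i\qquad\text{for all }i .
\]
Condition on the first halves of the residuals, on this event. The same inequalities hold for $\tilde\Omega$ and $\Omega$. The formulas for $Q_0$ and $Q^S$ then give $Q/(1+\epsilon_n)\preceq\tilde Q\preceq Q/(1-\epsilon_n)$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Therefore the eigenvalues of $\tilde Q\tilde\Omega$, $\tilde Q\Omega$ and $\tilde Q(\Omega+V)$ equal those of $Q\Omega$ up to factors $1+o(1)$, uniformly. In particular, the square root in (\ref{test}) is $v\{1+o(1)\}$.

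Marginally, $Y\sim N(0,\Omega+V)$, independently of the residuals. So $\ip Y{\tilde QY}$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $1+o(1)$, its variance is $v^2\{1+o(1)\}$, and its mean is $\tr(\tilde Q\Omega)+\tr(QV)+o(v)$. By Lyapunov's theorem,
\[
v^{-1}\big\{\ip Y{\tilde QY}-\tr(\tilde Q\Omega)-\tr(QV)\big\}\longrightarrow N(0,1)\quad\text{in distribution}.
\]

It remains to treat the centring. Let $B_1,\ldots,B_k$ be the diagonal $p\times p$ blocks of $\Gamma^T\tilde Q\Gamma$, with $\Gamma$ as in the proof of Theorem~\ref{th1}. Let $n_i'$ be the size of the second half in group $i$. Then
\[
\tr(\tilde Q\check\Omega)=\sum_i\tr\big(B_i\Sigma_i^{-1/2}\check\Sigma_i\Sigma_i^{-1/2}\big)
\]
has conditional mean $\tr(\tilde Q\Omega)$ and conditional variance
\[
\sum_i\frac{2\tr(B_i^2)}{n_i'}\le\frac{2\tr\{(\tilde Q\Omega)^2\}}{\min_in_i'}=o(v^2).
\]
This proves (\ref{power}). With the true covariance matrices, only the step using Lyapunov's theorem is needed. Taking $V=0$ gives the size. Taking $V=2c\sigma_p\Omega$ and using (\ref{df}) gives the statement about $\pi_c(\phi_m)$.\hfill$\square$

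\end{document}
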